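# Near-optimal sketch construction for log-determinant approximation over a matrix family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Lanczos quadrature approximates one log-determinant, whereas model fitting needs $F(\theta)=\log\det(I+\theta_1K_1+\dots+\theta_pK_p)$ for many $\theta$. Projection-cost-preserving sketches suggest compressing the matrices once and answering every $\theta$ from the result. We determine how large such a sketch must be. For condition number $\kappa\ge2$, small relative error $\epsilon\le1/\kappa$ and large $p$, the size is $p^{\Theta(\sqrt\kappa\log(1/\epsilon))}$. A Gaussian sketch of a multivariate Krylov subspace attains this size, and the lower bound holds for arbitrary encodings. Giving up accuracy does not remove the obstruction: for every factor $\alpha$ and exponent $C$, there is a condition number at which $p^C$ bits cannot approximate $F$ within the factor $\alpha$. This holds even for positive semidefinite $K_i$ and $\theta\in\{0,1\}^p$.

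## 1 Introduction

Gaussian process training, variance component estimation and Bayesian experimental design all evaluate log-determinants over a family of matrices. In many such problems the quantity of interest is

$$F(\theta)=\log\det(I+K(\theta)),\qquad K(\theta)=\sum_{i=1}^p\theta_iK_i, \tag{1.1}$$

where the $K_i$ are symmetric matrices of large order $n$. A factorization or an iterative estimator has to return to these matrices for every new $\theta$.

Han, Li, Huang and Zhu [15] approximate a single log-determinant by combining a projection subspace with stochastic Lanczos quadrature (SLQ). They size the subspace through a projection-cost-preserving sketch (PCPS) and leave optimal bounds open. A PCPS [7] is computed once and then preserves a whole family of Frobenius norms. This raises the question studied here: is there a small sketch that preserves a whole family of log-determinants? Four lines of earlier work bear on it.

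First, for one matrix there are error bounds for SLQ [9, 24], subspace methods [23], variance reduction [17] and preconditioning [10]. There are also lower bounds on matrix-vector multiplications (MVM) [11]. None of these limits what can be precomputed.

Second, one set of moments or one Krylov subspace can serve all values of a scalar parameter [5, 16]. With a few parameters, $F$ can be interpolated [12], at a cost that grows quickly with $p$.

Third, for positive semidefinite $K_i$, the restriction of $F$ to $\{0,1\}^p$ is monotone and submodular. Such functions have polynomial-size sketches with error factor $O(\sqrt p\log p)$ [14]. A polynomial factor is unavoidable for general matroid rank functions [4], but the hard examples are not known to be log-determinants. Coverage functions, which are the ranks of sums of commuting projections, have polynomial-size sketches with factor $1+\epsilon$ [3].

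Fourth, dimension reduction is known to be limited for the nuclear norm [18, 21]. Those results concern embeddings into smaller spaces of matrices and do not cover other data structures.

We give an explicit sketch of (1.1) and lower bounds against all data structures. As $\epsilon\to0$, the exponents of $p$ in the two bounds agree within a factor of two. We also rule out sketches of size polynomial in $p$, $\kappa$ and $\log n$ at every constant error factor. To our knowledge, no superpolynomial lower bound was known for this problem.

The lower bounds borrow four tools.

- Tables are written as short products of orthogonal matrices, by methods from register programs [6, 8] and amortized secret sharing [2].
- A product is read from the determinant of a twisted cycle Laplacian [13].
- A linear network evaluates many copies of a product at a discount. It reproduces, from memory and in different notation, a network from [19]. We prove all that we use about it.
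- Parity agrees with a low-degree polynomial on most inputs, as in the non-rigidity of the Walsh–Hadamard matrix [1].

Section 2 fixes the model, Section 3 states the results and Section 4 proves them. Section 5 compares the bounds, Section 6 lists what remains open, and the Appendix constructs the network.

## 2 Preliminaries

The upper bound, Theorem 3.1, follows from Lemmas 4.1 and 4.2. The main result, Theorem 3.2, stores a table in a matrix product (Lemmas 4.3 and 4.4) and reads it back from a log-determinant (Lemmas 4.5 and 4.6).

All logarithms are natural unless marked otherwise. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For $\kappa>1$, put
$$\rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

**Definition 1** (Family). A *family* is a list of real symmetric $n\times n$ matrices $K_1,\dots,K_p$. It is *positive* if every $K_i$ is positive semidefinite. A vector $\theta\in\mathbb R^p$ is *admissible* if $I\preceq I+K(\theta)\preceq\kappa I$.

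**Definition 2** (Sketch). A *sketch of $B$ bits* consists of an encoder from families to $\{0,1\}^B$ and a decoder that computes a number $\Gamma(\theta)$ from the string and $\theta$. Both may depend on $n,p,\kappa$ and may use unlimited computation. The sketch has *relative error* $\epsilon$ if $|\Gamma-F|\le\epsilon F$ at admissible $\theta$. It has *distortion* $\alpha$ if $F\le\Gamma\le\alpha F$ there.

We use two standard inequalities and one counting argument.

**Lemma 2.1** ([22, Theorem 3]). *Let $S\in\mathbb R^{n\times N}$ have independent $\mathcal N(0,1/N)$ entries. For a fixed matrix $M$ and $t\in(0,1)$,*
$$\mathbb P\left\{\left|\|MS\|_F^2-\|M\|_F^2\right|>t\|M\|_F^2\right\}\le2e^{-Nt^2/8}.$$

**Lemma 2.2** (Markov's polynomial inequality). *A real polynomial $g$ of degree at most $k$ satisfies $\max_{[0,1]}|g'|\le2k^2\max_{[0,1]}|g|$.*

**Lemma 2.3.** *Let $\mathcal A$ be a finite set of addresses. Assign a family of a common order $n$ to every table $f:\mathcal A\to\{0,1\}$. Assign to every $a\in\mathcal A$ a vector $\theta(a)$ that is independent of $f$ and admissible for all these families. If comparing any accurate estimate of $F(\theta(a))$ with a fixed threshold reveals $f(a)$, then an accurate sketch has at least $|\mathcal A|$ bits.*

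*Proof.* The string determines $f$, and there are $2^{|\mathcal A|}$ tables. ∎

*Remark 1.* Suppose a randomized sketch is accurate with probability $2/3$ at each $\theta$ separately. Fano's inequality for a uniformly random table gives the same bound up to a constant factor.

## 3 Approximation of $F(\theta)$

Let $S_1,S_2\in\mathbb R^{n\times N}$ be independent Gaussian matrices as in Lemma 2.1. For multi-indices $\mu\in\mathbb Z_{\ge0}^p$ with $|\mu|\le m$, define
$$Y_0=S_2,\qquad Y_\mu=\sum_{i:\mu_i>0}K_iY_{\mu-e_i},\qquad B_\mu=S_1^TY_\mu. \tag{3.1}$$
Then $K(\theta)^\ell S_2=\sum_{|\mu|=\ell}\theta^\mu Y_\mu$. Thus the columns of the $Y_\mu$ span one subspace that contains the depth-$m$ block Krylov subspace of every $K(\theta)$.

We store only the traces $\operatorname{tr}K_i$ and the small matrices $B_\mu$. This takes at most $p+N^2\binom{p+m}{m}$ real numbers. Lemma 4.1 gives polynomials $g_1,g_2$ of degree less than $m$ with $\log(1+x)\approx x-x^2g_1(x)^2-x^2g_2(x)^2$. The stored numbers determine the estimator
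$$\Gamma(\theta)=\operatorname{tr}K(\theta)-\sum_{\nu=1}^2\left\|S_1^TK(\theta)\,g_\nu(K(\theta))\,S_2\right\|_F^2. \tag{3.2}$$

**Theorem 3.1.** *Fix $\epsilon,\delta\in(0,1)$, $\kappa>1$ and a family. Suppose that*

- *the depth satisfies $m\ge\frac12+\log(4\kappa/\epsilon)/(2\log\rho)$;*
- *the number of columns satisfies $N\ge1152\,\kappa^4\epsilon^{-2}\left(4p\log(4m)+\log(4/\delta)\right)$.*

*Then*
$$\mathbb P\left\{|\Gamma(\theta)-F(\theta)|\le\epsilon F(\theta)\text{ for all admissible }\theta\right\}\ge1-\delta.$$

For fixed $\kappa,\epsilon,\delta$, the storage is $O(p^{m+2})$, independently of $n$. The main result shows that the depth has to appear in the exponent.

**Theorem 3.2.** *The following bounds hold for positive families, even when accuracy is required only at admissible $\theta\in\{0,1\}^p$.*

*(a) Let $u\ge1$ be an integer with $2u\rho^{4u}\epsilon\log\kappa<1$, and let $p\ge2u$. For a suitable order $n$, relative error $\epsilon$ requires at least $(p/(2u))^u$ bits.*

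*(b) For every $\alpha\ge1$ and $C\in\mathbb N$ there is a $\kappa$ such that, for all large $p$ and some $n\le2^p$, distortion $\alpha$ requires more than $p^C$ bits.*

*(c) For every $\delta\in(0,1)$ there are infinitely many $n$, with $p,\kappa\le(\log n)^{O(1/\delta)}$, for which relative error $1/\kappa$ requires $n^{1-\delta}$ bits. The $K_i$ have at most three nonzero entries per row.*

For fixed $\kappa$ and $\epsilon\to0$, the largest $u$ in (a) is $(\frac12-o(1))m$, where $m$ is the least depth in Theorem 3.1.

Whenever $\epsilon\le1/\kappa$, one may also take $u=\lfloor\log(1/\epsilon)/(16\log\rho)\rfloor$, provided this is positive. Indeed, $\log\rho\ge2/\sqrt\kappa$ gives
$$2u\rho^{4u}\epsilon\log\kappa\le\epsilon^{1/4}\log^2(1/\epsilon)/16<1.$$
Both exponents are then $\Theta(\sqrt\kappa\log(1/\epsilon))$ for $\kappa\ge2$.

Indefinite $K_i$ arise when random effects are correlated. For these families, part (b) has a stronger quantitative form.

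**Theorem 3.3.** *Consider general families with $p\ge\kappa^3$.*

*(a) For every $C\in\mathbb N$ there is a $\gamma>0$ such that, for all large $\kappa$ and some $n\le2^p$, distortion $\kappa^\gamma$ requires $p^C$ bits.*

*(b) There is an absolute $c>0$ such that, for each fixed $\alpha$, all large $\kappa$ and a suitable $n$, distortion $\alpha$ requires $p^{c\log\kappa/(\log\log\kappa)^2}$ bits.*

*Remark 2.* Real numbers and bits are comparable here. For fixed $\theta$, the estimator (3.2) is a quadratic polynomial in the $s$ stored numbers, and $T$ such polynomials have at most $(O(T))^s$ sign patterns [20]. Compare $\Gamma(\theta)$, for all $\theta\in\{0,1\}^p$, with the powers of $1+\epsilon$ in $[1,2n\kappa]$. The resulting pattern recovers $\max\{F,1\}$ to relative error $O(\epsilon)$. Its index takes $O(s(p+\log(\log(2n\kappa)/\epsilon)))$ bits. The examples in Theorem 3.2(a) have $\log\log n=O(u\log p)$.

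## 4 The error and size analysis

### 4.1 Polynomial approximation error

**Lemma 4.1.** *For $m$ as in Theorem 3.1, there are real polynomials $g_1,g_2$ of degree less than $m$ such that $\psi=g_1^2+g_2^2$ satisfies, on $[0,\kappa-1]$,*
$$\psi(x)\le1,\qquad\left|x-x^2\psi(x)-\log(1+x)\right|\le\tfrac\epsilon2\log(1+x).$$

*Proof.* Let $T_k$ be the Chebyshev polynomial of degree $k$. Define a polynomial $\pi$ of degree $2m-2$ by
$$1-y\pi(y)=T_{2m-1}\!\left(\frac{\kappa+1-2y}{\kappa-1}\right)\Big/\,T_{2m-1}\!\left(\frac{\kappa+1}{\kappa-1}\right).$$
On $[1,\kappa]$, the right side has modulus at most $\eta=2\rho^{-(2m-1)}\le\epsilon/(2\kappa)$. Its degree is odd, so it exceeds $1$ for $y<0$ and is below $1$ for $y>0$. Hence $\pi\ge0$ on $\mathbb R$.

The polynomial $\psi(x)=\int_0^1s\,\pi(1+sx)\,ds$ is therefore nonnegative on $\mathbb R$. It is a sum of two squares of polynomials of degree less than $m$. Since
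$$x-\log(1+x)=x^2\int_0^1\frac{s\,ds}{1+sx},$$
the error on $[0,\kappa-1]$ is at most $\eta x\le\eta\kappa\log(1+x)$. Also $\psi\le(1+\eta)/2\le1$ there. ∎

### 4.2 Sketching error

**Lemma 4.2.** *With probability at least $1-\delta$, every admissible $K=K(\theta)$ satisfies*
$$\left|\sum_\nu\|S_1^TKg_\nu(K)S_2\|_F^2-\operatorname{tr}\left(K^2\psi(K)\right)\right|\le\frac{\epsilon}{2\kappa^2}\|K\|_F^2.$$

*Proof.* Let $\mathcal C$ consist of the pairs $(L,K)$ of matrices in the span of the family with $\|L\|_F\le1$ and $0\preceq K\preceq(\kappa-1)I$. This set is compact and convex, of dimension at most $2p$. On it, consider the polynomial
$$E(L,K)=\sum_\nu\left(\|S_1^TLg_\nu(K)S_2\|_F^2-\|Lg_\nu(K)\|_F^2\right),$$
whose degree is at most $2m$.

Put $t=\epsilon/(12\kappa^2)$. At each point of $\mathcal C$ we have $\sum_\nu\|Lg_\nu(K)\|_F^2=\operatorname{tr}(L^2\psi(K))\le1$. Stack the two matrices and apply Lemma 2.1, first to $S_2$ and then to $S_1$. At that point, $\mathbb P\{|E|>3t\}\le4e^{-Nt^2/8}$.

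Suppose $|E|$ attains a maximum larger than $6t$ at $z\in\mathcal C$. Lemma 2.2, applied on segments from $z$, gives $|E|>3t$ throughout $z+(\mathcal C-z)/(16m^2)$. This set has relative volume at least $(4m)^{-4p}$. Fubini's theorem now yields
$$\mathbb P\{\max_{\mathcal C}|E|>6t\}\le4(4m)^{4p}e^{-Nt^2/8}\le\delta.$$
For $K\ne0$, take $L=K/\|K\|_F$. ∎

### 4.3 Proof of Theorem 3.1

At admissible $\theta$ we have $\|K\|_F^2\le\kappa\operatorname{tr}K\le\kappa^2F$. Lemmas 4.1 and 4.2 therefore each contribute an error of at most $\epsilon F/2$. ∎

### 4.4 Tables as matrix products

An address will be a list of *symbols*, each taking $P$ values. The next two lemmas express an arbitrary table as a short product whose factors each depend on only one symbol.

**Lemma 4.3.** *Let $b,u,j\ge1$. Put $P=2^b$, $H=\mathbb F_2^{u\times b}$, $R=4(2^j-1)$ and $d=2^{jP^u}$. There are homomorphisms $V_1,\dots,V_j$ from $(H,+)$ to the $d\times d$ permutation matrices, and indices $r_1,\dots,r_R$, with the following property. For every $f:H^j\to\{0,1\}$ there are orthogonal matrices $O_0,\dots,O_R$ such that*
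$$O_0V_{r_1}(a_{r_1})O_1\cdots V_{r_R}(a_{r_R})O_R=(-1)^{f(a)}I\quad\text{for all }a\in H^j. \tag{4.1}$$

*Proof.* Index the coordinates by tuples $\omega=(\omega_1,\dots,\omega_j)$ of functions $H\to\mathbb F_2$. Let $V_r(g)$ translate the argument of $\omega_r$ by $g$, and let $X_r$ flip the bit $\omega_r(0)$. Then $X_r(a)=V_r(a_r)X_rV_r(a_r)$ flips the bit $\omega_r(a_r)$.

Let $E_0$ be diagonal with entries $(-1)^{\hat f(\omega)}$, where
$$\hat f(\omega)=\sum_{g\in H^j}f(g)\,\omega_1(g_1)\cdots\omega_j(g_j).$$
Define $E_r=(X_r(a)E_{r-1})^2$. This operation replaces the exponent of a diagonal sign matrix by its finite difference along the flipped bit. Since $\hat f$ is linear in $\omega_r$, it substitutes the indicator of $a_r$ for $\omega_r$. Thus $E_j=(-1)^{f(a)}I$.

The number $R_r$ of $V$-factors in $E_r$ satisfies $R_0=0$ and $R_r=2R_{r-1}+4$. Hence $R_j=R$. ∎

Here the symbols are the rows of the $a_r$. Each $V_r(a_r)$ is a product of $u$ commuting symmetric involutions, one for each row. The next lemma uses the interpolation idea of [8] to obtain a much smaller order.

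**Lemma 4.4.** *Let $q>uP$ be a power of two. For every $f:\{1,\dots,P\}^u\to\{0,1\}$, the matrix $(-1)^{f(a)}I$ is a product of $2u(q-1)$ signed permutation matrices of order $q^u$, each depending on one symbol of $a$.*

*Proof.* Embed the symbols in $\mathbb F_q$. Interpolate $f$ by a polynomial $\hat f$ of total degree at most $u(P-1)<q-1$. A univariate polynomial of degree below $q-1$ sums to zero over $\mathbb F_q$. Since the characteristic is two,
$$f(a)=\sum_{\lambda\ne0}\hat f(a+\lambda x)\qquad\text{for every }x\in\mathbb F_q^u.$$

Choose an additive character $\chi$ with $\chi(1)=-1$. Define $Ze_x=\chi(\hat f(x))e_x$, $T(a)e_x=e_{x+a}$ and $D_\lambda e_x=e_{\lambda x}$. Then
$$\prod_{\lambda\ne0}D_\lambda^{-1}T(a)\,Z\,T(a)D_\lambda=(-1)^{f(a)}I.$$
Split each $T(a)$ into $u$ coordinate translations, and absorb the fixed matrices into adjacent factors. ∎

### 4.5 Size bounds for small relative error

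**Lemma 4.5.** *Suppose that every table on $\{1,\dots,P\}^u$ has a representation $U_1\cdots U_k=(-1)^{f(a)}I$, where $k\ge2$ and each $U_\ell$ is an orthogonal $d\times d$ matrix depending only on the symbol $a_{i(\ell)}$. If $\epsilon k\rho^k\log\kappa<2$, then relative error $\epsilon$ requires $P^u$ bits for positive families with $p\ge uP$ and $n=kd$.*

*Proof.* For a position $i$ and a value $c$, define $K_{i,c}\succeq0$ on $(\mathbb R^d)^k$ by
$$x^TK_{i,c}\,x=\frac{\kappa-1}4\sum_{\ell:\,i(\ell)=i}\|x_\ell-U_\ell(c)x_{\ell+1}\|_2^2,\qquad x_{k+1}=x_1.$$
Let $\theta(a)$ select the pairs $(i,a_i)$. Here and below, unused members of a family are zero.

Substitute $y_\ell=U_1\cdots U_{\ell-1}x_\ell$. The form of $K(\theta(a))$ becomes $\frac{\kappa-1}4\sum_\ell\|y_\ell-y_{\ell+1}\|_2^2$, with $y_{k+1}=(-1)^{f(a)}y_1$. Its eigenvalues are $\frac{\kappa-1}4|1-\zeta|^2$, repeated $d$ times for each root of $\zeta^k=(-1)^{f(a)}$. In particular, $\theta(a)$ is admissible.

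For $|\zeta|=1$,
$$1+\frac{\kappa-1}4|1-\zeta|^2=\frac{\kappa-1}{4\rho}|\rho-\zeta|^2.$$
Multiplying over the roots gives
$$F(\theta(a))=dk\log\frac{(\kappa-1)\rho}4+2d\log\left(1-(-1)^{f(a)}\rho^{-k}\right).$$
The two possible values differ by at least $4d\rho^{-k}$, and each is at most $dk\log\kappa$. Their error intervals are disjoint by hypothesis, so Lemma 2.3 applies. ∎

*Proof of Theorem 3.2(a).* Use Lemma 4.3 with $j=1$, so that $k=4u$. Take for $P$ the largest power of two not exceeding $p/u$, and apply Lemma 4.5. ∎

*Proof of Theorem 3.2(c).* Let $c=\lceil1/\delta\rceil$ and $P=u^c$, and choose a power of two $q\in(uP,2uP]$. Use Lemma 4.4 with $k=2u(q-1)$, and set $\kappa=k^2$ and $\epsilon=1/\kappa$. Since $\rho^k\le9$, Lemma 4.5 applies for large $u$.

Here $n=kq^u$, so $P^u=n^{c/(c+1)-o(1)}$. Both $p=uP$ and $\kappa$ are $u^{O(c)}$, and $u\le\log_2n$. The factors are signed permutations, so each row of $K_{i,c}$ has at most three nonzero entries. ∎

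### 4.6 Size bound for constant distortion

A cycle of length $k$ changes the rank by a fraction $1/k$. A tensor power of order $k$ makes this change constant, but it also raises the number of parameters to the power $k$, which cancels the gain. We therefore need to evaluate a product of $u$ symbol factors at an average cost of $o(u)$.

Call $(u,W,L)$ *achievable* if there are invertible real $W\times W$ matrices $G_0,\dots,G_L$ and rank-one matrices $M_1,\dots,M_L\in\mathbb F_2^{u\times u}$ with the following property. Every homomorphism $M\mapsto V^M$ from $(\mathbb F_2^{u\times u},+)$ to the orthogonal matrices of any order satisfies
$$I_W\otimes V^I=(G_0\otimes I)\Delta_1(G_1\otimes I)\cdots\Delta_L(G_L\otimes I), \tag{4.2}$$
where $\Delta_i=\operatorname{diag}(V^{M_i},I,\dots,I)$. Treating the $W$ copies separately gives $L=Wu$. The Appendix proves that one can do much better.

**Lemma 4.6.** *For every $\beta>0$ there is an achievable triple with $L+W\le\beta Wu$.*

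*Proof of Theorem 3.2(b).* Put $j=C+1$, $R=4(2^j-1)$ and $\ell=\lceil\log_2(4\alpha)\rceil$. Fix a triple from Lemma 4.6 with $\beta=1/(R\ell)$, so that
$$u\ge\ell\lceil RL/W\rceil. \tag{4.3}$$
Below, constants may depend on these choices, but not on $P$, $f$ or $a$.

*Step 1: the product.* Take $W$ copies of (4.1). Expand every $I_W\otimes V_r(a_r)$ by (4.2), with $V^M=V_r(Ma_r)$. This writes $(-1)^{f(a)}I_{Wd}$ as a product of $J=RL$ steps, separated by matrices of bounded norm that do not depend on $a$.

Step $i$ multiplies the first block by an orthogonal matrix $U_i(a)$. If the rank-one matrix of that step is $vw^T$, then $U_i(a)$ depends only on $w^Ta_r\in\mathbb F_2^b$. This vector has $P$ possible values.

*Step 2: a linear system.* Introduce unknowns $x\in\mathbb R^{Wd}$ and $z_1,\dots,z_J\in\mathbb R^d$. Apply the factors to $x$ in order, but replace step $i$ by overwriting the first block with $z_i$. Let $y_i$ be the overwritten block and $y$ the final vector. These are linear functions of the unknowns that do not depend on $a$, and $y_i$ involves only $x,z_1,\dots,z_{i-1}$. Define the positive semidefinite matrix $Q(a)$ by the quadratic form
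$$\|y-x\|_2^2+\sum_{i=1}^J\|z_i-U_i(a)y_i\|_2^2. \tag{4.4}$$

Put $e_i=z_i-U_i(a)y_i$. The substitution $(x,z)\mapsto(x,e)$ is block unit triangular with a bounded number of bounded blocks. Hence it and its inverse have bounded norm. In the new variables,
$$y-x=\left((-1)^{f(a)}-1\right)x+Ee,$$
where $\|E\|_2$ is bounded. It follows that
$$\operatorname{rank}Q(a)=(J+Wf(a))\,d,$$
and that the nonzero eigenvalues of $Q(a)$ lie in $[1/c,c]$ for a constant $c\ge1$.

*Step 3: amplification.* Set $K=c^{3u}Q(a)^{\otimes u}$, $\Lambda=c^{2u}$ and $\kappa=1+\Lambda^2$. Each of the $J+1$ terms in (4.4) is selected by $a$ from at most $P$ positive semidefinite matrices. Expanding the tensor power gives $K=K(\theta(a))$ for a positive family with at most $((J+1)P)^u$ members. The vector $\theta(a)$ has entries in $\{0,1\}$ and is independent of $f$.

The nonzero eigenvalues of $K$ lie in $[\Lambda,\Lambda^2]$. Thus $\theta(a)$ is admissible, and
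$$\operatorname{rank}K\le\frac{F(\theta(a))}{\log(1+\Lambda)}\le2\operatorname{rank}K.$$
By (4.3), the two possible ranks have ratio $(1+W/J)^u\ge2^\ell\ge4\alpha$. Distortion $\alpha$ therefore reveals $f(a)$, and Lemma 2.3 gives a bound of $P^{uj}$ bits.

Finally, $n=((J+W)d)^u$. Both $\log_2n$ and the number of members are at most $c'P^u$ for a constant $c'$. Take for $P$ the largest power of two with $c'P^u\le p$. Then $P^{uj}\ge(p/(2^uc'))^{C+1}>p^C$ for large $p$. ∎

*Remark 3.* For a positive family and $\theta\in\{0,1\}^p$, the rank of $K(\theta)$ is the dimension of the sum of the selected ranges. The proof therefore also shows that the dimensions of all sums of $p$ real subspaces cannot be sketched within any constant factor by polynomially many bits.

### 4.7 Proof of Theorem 3.3

Take integers $j,t,w\ge1$, and put $R=4(2^j-1)$, $D=4Rw$ and $u=tD$. Suppose that
$$\kappa\ge5(4eRt)^D,\qquad\eta:=2Re^{-w/(2Rt)}<\frac1{\alpha\log\kappa}. \tag{4.5}$$
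We show that distortion $\alpha$ requires $p^{jt/3}$ bits, with $\log_2n\le(j+1)p^{t/2}$.

Let $g$ be the polynomial of degree at most $2w$ that equals $(-1)^x$ at the integers with $|x-u/2|\le w$. Newton's interpolation formula gives, for $x\in\{0,\dots,u\}$,
$$|g(x)|\le\sum_{i\le2w}2^i\binom ui\le(eu/w)^{2w}=(4eRt)^{2w}.$$

In Lemma 4.3, write $V_r(a_r)=\prod_{i=1}^uV_{r,i}$, with one factor for each row. Let $\Sigma_i$ be the diagonal matrix, indexed by $\sigma\in\{\pm1\}^u$, with entries $\sigma_i$. The commuting involutions $V_{r,i}\otimes\Sigma_i$ act in dimension $n=2^ud$, and each of their $2^u$ joint eigenspaces has dimension $d$. Hence
$$T_r=\tfrac12\sum_i(I-V_{r,i}\otimes\Sigma_i)$$
has a binomial eigenvalue distribution. Put $\widetilde V_r=g(T_r)(I\otimes\Sigma_1\cdots\Sigma_u)$. Replacing $g(T_r)$ by $(-1)^{T_r}$ would give exactly $V_r(a_r)\otimes I$. By Hoeffding's inequality,
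$$\operatorname{rank}\left(\widetilde V_r-V_r(a_r)\otimes I\right)\le2ne^{-2w^2/u}=\eta n/R.$$

Form the product (4.1) with $\widetilde V_r$ and $O_i\otimes I$, and call it $X$. Then
$$\operatorname{rank}\left(X-(-1)^{f(a)}I\right)\le\eta n,\qquad\|X\|_2^2\le(4eRt)^D.$$
Consequently, $K=(I-X)^T(I-X)$ satisfies $0\preceq K\preceq(\kappa-1)I$. There are two cases.

- If $f(a)=0$, then $\log\det(I+K)\le\eta n\log\kappa<n/\alpha$.
- If $f(a)=1$, then at least $(1-\eta)n$ eigenvalues of $K$ are at least $4$. Since $\eta<1/3$, this gives $\log\det(I+K)\ge n$.

The matrix $K$ is a sum of terms that each depend on at most $D$ of the $ju$ symbols. Use one parameter for each set of $D$ positions and each assignment of values to them, and symmetrize the coefficient matrices. This writes $K=K(\theta(a))$ with at most $\binom{ju}DP^D\le(ejtP)^D$ parameters.

Let $P$ be the largest power of two with $P^{2D}\le p$. From $p\ge\kappa^3$ and (4.5), we get $P\ge p^{1/(3D)}\ge ejt$, so $p$ parameters suffice. Lemma 2.3 gives $P^{ju}\ge p^{jt/3}$ bits. Moreover, $\log_2n=jP^u+u\le(j+1)p^{t/2}$.

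For (a), take $t=1$, $j=3C$ and the largest $w$ allowed by the first condition in (4.5). For large $\kappa$, the second condition holds with $\alpha=\kappa^\gamma$ and $\gamma=1/(16R^2\log(4eR))$.

For (b), take $j=1$, $t=\lfloor\log\kappa/(200(\log\log\kappa)^2)\rfloor$ and $w=\lceil8t\log(9\alpha\log\kappa)\rceil$. Both conditions hold for large $\kappa$. ∎

## 5 Comparison with other methods

The sketch is built and used as follows.

**Algorithm 1** (Log-determinant sketch).

1. Choose $m$ and $N$ by Theorem 3.1, and draw $S_1,S_2$.
2. Store the traces $\operatorname{tr}K_i$ and the matrices $B_\mu$ of (3.1). The latter take at most $Nm\binom{p+m}m$ MVM with the $K_i$.
3. For each requested $\theta$, evaluate (3.2) from the stored numbers.

Table 1 compares the bounds for large $p$. The comparison is analytic, and no experiments are reported.

**Table 1.** Storage needed to approximate $F$ at all admissible parameters.

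| Method | Accuracy | Storage |
|---|---|---|
| Traces only, $\Gamma=\operatorname{tr}K(\theta)$ | distortion $(\kappa-1)/\log\kappa$ | $p$ numbers |
| All coefficients of a degree-$2m$ trace polynomial | relative error $\epsilon$ | $O(p^{2m})$ numbers |
| Algorithm 1 | relative error $\epsilon$ | $O(p^{m+2})$ numbers |
| Any sketch, positive families | relative error $\epsilon\to0$ | at least $p^{(1/2-o(1))m}$ bits |
| Any sketch, positive families | fixed distortion, $\kappa\to\infty$ | unbounded exponent of $p$ |
| Any sketch, general families | distortion $\kappa^{\gamma(C)}$ | at least $p^C$ bits |

The depth $m$ has the same form as the Lanczos depth in [15, 24]. For one matrix it multiplies the cost, while for a family it determines the exponent. The first and last rows show that, for general families, the best distortion at any fixed polynomial size is $\kappa^{\Theta(1)}$.

## 6 Conclusions

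Log-determinants have no sketch of size polynomial in $p$, $\kappa$ and $\log n$, even at constant distortion. At high accuracy, a sketched multivariate Krylov subspace is optimal up to a constant factor in the exponent.

Three gaps remain. The exponents $m/2$ and $m$ do not match. At constant distortion, the exponent for general families is known only to lie between orders $\log\kappa/(\log\log\kappa)^2$ and $\sqrt\kappa\log\kappa$. Finally, the condition number produced by Theorem 3.2(b) is extremely large, and its true dependence on $\alpha$ and $C$ is open.

## Appendix: Proof of Lemma 4.6

### A.1 Composition

If $(u,W,L)$ and $(u',W',L')$ are achievable, then so is $(uu',WW',LL')$. To see this, apply the first identity to the homomorphism $M\mapsto I_{W'}\otimes V^{M\otimes I}$. Expand its $i$th step by the second identity, applied to $M'\mapsto V^{M_i\otimes M'}$. Tensor products of rank-one matrices have rank one.

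It therefore suffices to find one achievable triple with $u>1$ and $L<Wu$. Its powers make $(L+W)/(Wu)$ arbitrarily small.

### A.2 Frames

Call the $W$ blocks *wires*. Give each wire a *frame* $M\in\mathbb F_2^{u\times u}$, and write its content as $V^Mx$, where $x$ is its *value*. Initial frames can be chosen freely. There are two operations.

- A *move* from frame $M$ to frame $M'$ applies $V^{M+M'}$. It preserves the value and costs $\operatorname{rank}(M+M')$ steps of (4.2).
- A *gate* is an invertible real linear map on wires with equal frames. It acts on the values by the same map and costs nothing.

Suppose the overall effect on values is a signed permutation, and that a value starting in frame $M$ always ends in frame $M+I$. Then the contents undergo $V^I$ and a signed permutation. Undoing that permutation gives (4.2).

### A.3 One shear

Let $h=22$, and let $\mathcal T$ be the set of the $\nu=\binom h3=1540$ three-element subsets of $\{1,\dots,h\}$. View $t\in\mathcal T$ as a vector in $\mathbb F_2^h$, and put $\Pi_t=tt^T$. This is an idempotent of rank one. If $|s\cap t|$ is even, then $\Pi_s\Pi_t=\Pi_t\Pi_s=0$, so $I+\Pi_s+\Pi_t$ has rank $h-2$.

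Define real matrices by $U_{ti}=(\mathbf 1_{i\in t}-\frac13)/2$ and $E_{is}=\mathbf 1_{i\in s}$. Their product $A=UE$ has entries $A_{ts}=(|s\cap t|-1)/2$. In particular, $A_{tt}=1$, and $A_{ts}=0$ when $|s\cap t|=1$.

Use *high* wires $x_t$ starting in frame $\Pi_t$ and *low* wires $y_t$ starting in frame $0$. Add auxiliary wires $c_1,\dots,c_h$, and $z_{st}$ for every ordered pair with $|s\cap t|$ even. The auxiliary wires start in frame $0$ with arbitrary values. Fix $\sigma=\pm1$, and let $\sum'_s$ run over the $s$ with $|s\cap t|$ even.

1. Subtract $\sigma\left((Uc)_t-\sum'_sA_{ts}z_{st}\right)$ from $y_t$.
2. Move $z_{st}$ to $\Pi_s$, and add $x_s$ to it.
3. Move $x$ and $c$ to $I$, and add $Ex$ to $c$.
4. Move $c$ to $0$, and add $\sigma Uc$ to $y$.
5. Move $y_t$ and $z_{st}$ to $I+\Pi_t$, and subtract $\sigma\sum'_sA_{ts}z_{st}$ from $y_t$.
6. Move $z$ and $c$ to $I$. Subtract $x_s$ from $z_{st}$ and $Ex$ from $c$.

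Every gate acts within one frame. The auxiliary values are restored, and $y_t$ increases by
$$\sigma\Big((Ax)_t-\sum\nolimits'_sA_{ts}x_s\Big)=\sigma x_t.$$

High wires go from $\Pi_t$ to $I$, and low wires from $0$ to $I+\Pi_t$, at cost $h-1$ each. Auxiliary wires go from $0$ to $I$, at cost $h$ for each $z_{st}$ and $3h$ for each $c_i$.

Now run the procedure backwards with inverse gates, and add $I$ to all frames. This has the same endpoints and costs, with the roles of high and low exchanged. Thus we can instead add $\pm$ the low values to the high values.

### A.4 Three shears

Let $u=h^3$. For each $(t_1,t_2,t_3)\in\mathcal T^3$, write $\Pi_i=\Pi_{t_i}$. Take a low wire in frame $0$ and a high wire in frame $\Pi=\Pi_1\otimes\Pi_2\otimes\Pi_3$.

Stage $i$ runs one shear over the index $t_i$ for each choice of the other two indices, with fresh auxiliary wires. In that shear, a frame $M$ is replaced by $B_i+\iota_i(M)$ as follows.

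| Stage | $B_i$ | $\iota_i(M)$ | Effect on values |
|---|---|---|---|
| 1 | $0$ | $M\otimes\Pi_2\otimes\Pi_3$ | add high to low |
| 2 | $(I+\Pi_1)\otimes I\otimes\Pi_3$ | $\Pi_1\otimes M\otimes\Pi_3$ | subtract low from high |
| 3 | $(I+\Pi_1\otimes\Pi_2)\otimes I$ | $\Pi_1\otimes\Pi_2\otimes M$ | add high to low |

Neither $B_i$ nor $\iota_i$ depends on $t_i$, and $\iota_i$ is additive and preserves rank. The gates therefore remain valid and the costs are unchanged.

For $v\in\{0,1\}^3$, let $e_v$ be the tensor product with $i$th factor $\Pi_i$ if $v_i=0$ and $I+\Pi_i$ if $v_i=1$. These eight idempotents sum to $I$, their ranks sum to $u$, and $e_{000}=\Pi$.

The three stages shift both wires by $e_{100}$, $e_{010}$ and $e_{001}$. Between stages 1 and 2, move both by $e_{110}$. Between stages 2 and 3, move both by $e_{101}+e_{011}+e_{111}$. These moves produce the required starting frames $B_i$ and $B_i+\Pi$.

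Each high or low wire thus costs $u-1$. The high wire ends in frame $I$, and the low wire in frame $I+\Pi$. The shears send the values $(x,y)$ to $(-y,x)$, so each value ends in its starting frame plus $I$.

After its shear, move each auxiliary wire by $I+\iota_i(I)$, at cost $u-h$. Its total shift is then $I$ as well. Each $z$-wire costs $u$ in all, and each of the $3\nu^2h$ wires of type $c$ costs $u+2h$. There are $2\nu^3$ high and low wires. Hence
$$L=Wu-2\nu^3+6\nu^2h^2=Wu-2\nu^2(1540-1452)<Wu.\qquad∎$$
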